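# ON THE KUHN–TUCKER THEOREM IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

This note gives a necessary and sufficient condition on the constraints of a convex program, posed in a Hadamard space of finite geometric dimension, for an optimal point to have Lagrange multipliers whatever the objective. All functions are assumed convex and locally Lipschitz, and there are finitely many constraints. The condition is the one that Kaplan and Rubinshtein [1] found for $\mathbb R^m$. We show that their theorem needs neither linear structure, nor local compactness, nor extendability of geodesics. It therefore holds in Euclidean buildings, in tree spaces, and in all finite-dimensional CAT(0) cube complexes. Necessity holds in every Hadamard space, whereas sufficiency fails in $\ell^2$.

A **Hadamard space** is a complete geodesic metric space in which
$$d(z,\gamma(t))^2\le(1-t)\,d(z,\gamma(0))^2+t\,d(z,\gamma(1))^2-t(1-t)\,d(\gamma(0),\gamma(1))^2$$
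for every point $z$ and geodesic $\gamma$ on $[0,1]$ (the CAT(0) inequality). Geodesics have constant speed, possibly zero, and convexity is understood along geodesics. We reverse the signs of [1] and minimize convex functions.

**Problem I (the primal problem).** Let $G$ be an open convex subset of a Hadamard space $M$, let $X^0\subset G$ be convex, and let $f,g^1,\dots,g^n$ be convex and locally Lipschitz on $G$. Minimize $f$ over
$$\Omega=\bigcap_{j=0}^nX^j,\qquad X^j=\{x\in G:g^j(x)\le0\}\quad(j\ge1).$$

**Problem I\* (the dual problem).** Maximize $\inf_{x\in X^0}L(x,y)$ over $y\in\mathbb R^n_+$, where $L(x,y)=f(x)+\sum_jy_jg^j(x)$.

For $x^0\in\Omega$ and $y^0\ge0$, the pair $(x^0,y^0)$ is a saddle point of $L$ exactly when
$$L(x,y^0)\ge f(x^0)\qquad\text{for all }x\in X^0.\tag{1}$$
In that case it solves both problems. We say that the constraints have **property (!) at $x^0\in\Omega$** if such a $y^0$ exists for every objective $f$ for which $x^0$ is optimal.

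The first sufficient condition for (!) is due to Kuhn and Tucker [2]. In linear spaces (!) is characterized by the basic constraint qualification [3, 4], which represents the normal cone of $\Omega$ as a sum of cones. The corresponding identity for tangent cones is strictly weaker [5]. Kaplan and Rubinshtein [1] obtained an exact primal criterion in $\mathbb R^m$ by iterating the passage to the tangent cone. Iterated cones were later used by Roshchina and Tunçel [6] to study facially dual complete cones. Outside linear spaces, Bergmann and Herzog [7] developed the classical qualifications on smooth manifolds. Lewis, López-Acedo and Nicolae [8] obtained an optimality condition for a sum of two convex functions, under a continuity qualification, in locally compact spaces of curvature bounded above with extendable geodesics. We know of no earlier exact criterion for (!) in singular spaces, where normal vectors cannot be added.

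Our sufficiency proof follows the descent through tangent cones of [1], but two ingredients of [1] must be replaced. One is compactness of the unit sphere. Lemma 3 substitutes Jung's inequality for it, in the manner of Caprace and Lytchak [9]. The other is the separating linear function that serves as the objective in the necessity proof. A Hadamard space may have no nonconstant affine function, and a function on a tangent cone is not a function on the space. Lemma 4 constructs the required objective and is the main new step. Lemmas 1 and 2 adapt standard arguments.

We first fix terminology; see [10, 11] for the standard facts. Write $d_X$ for the distance to a set $X$. The metric of a Hadamard space is jointly convex, and $d_X$ is convex when $X$ is. A decreasing sequence of nonempty bounded closed convex sets has a common point.

The **tangent cone** $M_p$ is the Euclidean cone over the completed space of directions at $p$. It is a Hadamard space with vertex $o$. Put $|v|=d(o,v)$ and $2\langle v,w\rangle=|v|^2+|w|^2-d(v,w)^2$. Call $v$ **attained** if it is the initial velocity of a geodesic $\gamma_v$ from $p$. Attained vectors are dense, and $d(\gamma_v(s),\gamma_w(s))/s\to d(v,w)$ as $s\downarrow0$. The map $\log_p:M\to M_p$, $\gamma_v(s)\mapsto sv$, is nonexpanding.

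For a convex set $X\ni p$, let $X_p$ be the closure of $\{t\log_px:x\in X,\ t\ge0\}$. For a convex locally Lipschitz function $h$, let $h_p$ be the Lipschitz, positively homogeneous function on $M_p$ determined by
$$h_p(v)=\lim_{s\downarrow0}\frac{h(\gamma_v(s))-h(p)}s .$$
By Lemma 1 these operations can be iterated. A **chain** is a sequence $x^0\in\Omega$, $x^k\in\Omega_{x^0\dots x^{k-1}}$ $(1\le k\le r)$. We abbreviate the subscript $x^0\dots x^r$ to $[r]$. The **linearized cone** of the chain is
$$\Omega^r=\{v\in X^0_{[r]}:g^j_{[r]}(v)\le0,\ j\in J^r\},\tag{2}$$
where $J^r=\{j:g^j(x^0)=0,\ g^j_{[k-1]}(x^k)=0\text{ for }1\le k\le r\}$.

**Dimension** means Kleiner's geometric dimension [12], the supremum of the topological dimensions of compact subsets. A Hadamard space of dimension $0$ is a point. Kleiner's equivalent inductive definition through spaces of directions gives $\dim M_p\le\dim M$. If $C$ is a Hadamard cone and $u\ne o$, then $C_u=\mathbb R\times C'$. Here the first factor is tangent to the ray through $u$, and $C'$ is a Hadamard cone with $\dim C'\le\dim C-1$. We also use Jung's inequality [9, Theorem 1.3]: in a CAT(0) space of dimension at most $m$, a set of diameter $D$ has circumradius at most $D\sqrt{m/(2m+2)}$.

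**Lemma 1.** *The function $h_p$ and the set $X_p$ are convex, and $(d_X)_p=d_{X_p}$. The point $p$ minimizes $h$ on $X$ if and only if $h_p\ge0$ on $X_p$. If $h(p)=0$ and $\inf h<0$, then $\inf h_p<0$ and $\{h\le0\}_p=\{h_p\le0\}$.*

**Proof.** Convexity gives $h_p(\log_px)\le h(x)-h(p)$. Together with the definition of $h_p$, this proves the minimization criterion.

Let $v,w$ be attained, and let $m_s$ be the midpoint of $\gamma_v(s)$ and $\gamma_w(s)$. The distances from $s^{-1}\log_pm_s$ to $v$ and to $w$ have upper limits at most $d(v,w)/2$. By the CAT(0) inequality, these points converge to the midpoint of $[v,w]$. Passing to the limit in
$$h_p(s^{-1}\log_pm_s)\le\frac{h(\gamma_v(s))+h(\gamma_w(s))-2h(p)}{2s}$$
proves convexity of $h_p$. If both geodesics run in $X$, then $m_s\in X$, which proves convexity of $X_p$.

For any $\gamma_w$ running in $X$ we have $s\,d_{X_p}(v)\le d_X(\gamma_v(s))\le d(\gamma_v(s),\gamma_w(s))$. Hence $(d_X)_p=d_{X_p}$.

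In the last assertion, $\inf h_p<0$ and the inclusion $\subset$ follow from the first inequality of the proof. Attained vectors with $h_p(v)<0$ belong to $\{h\le0\}_p$. They are dense in $\{h_p\le0\}$, because $h_p$ is convex, continuous and somewhere negative. ∎

By convexity, the optimality of $x^0$, inequality (1), and all the cones above depend only on a neighborhood of $x^0$. A convex function $h$ that is $c$-Lipschitz on a closed ball $B$ has the convex Lipschitz extension $\inf_{z\in B}\{h(z)+c\,d(\cdot,z)\}$. Thus, for fixed $x^0$, we may assume that $G=M$ and that all functions are Lipschitz. Put
$$\psi=d_{X^0}+\sum_{j=1}^n(g^j)^+ .$$
Lemma 1 and induction give, for every chain,
$$\psi_{[r]}=d_{X^0_{[r]}}+\sum_{j\in J^r}(g^j_{[r]})^+,\qquad \{\psi_{[r]}=0\}=\Omega^r\supset\Omega_{[r]}.\tag{3}$$

**Lemma 2.** *A vector $y^0\ge0$ satisfying (1) exists if and only if $f+c\psi\ge f(x^0)$ on $M$ for some $c\ge0$.*

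**Proof.** If (1) holds, then $f+c_1\sum(g^j)^+\ge f(x^0)$ on $X^0$ for large $c_1$. The left side is Lipschitz, so adding a large multiple of $d_{X^0}$ extends the inequality to $M$.

Conversely, the convex set
$$S=\{(u,t)\in\mathbb R^{n+1}:\ g^j(x)\le u_j\ (1\le j\le n),\ f(x)-f(x^0)\le t\ \text{ for some }x\in X^0\}$$
misses the open convex cone $\{t+c\sum u_j^+<0\}$. Some linear functional is negative on this cone and nonnegative on $S$. Since the cone contains $(0,-1)$, the functional can be normalized to $t+\sum y_j^0u_j$. Increasing a coordinate does not leave $S$, so $y^0\ge0$. This gives (1). ∎

**Lemma 3.** *Let $C$ be a finite-dimensional Hadamard cone. Let $\varphi$ and $\chi\ge0$ be convex, Lipschitz and positively homogeneous on $C$. If $\varphi+k\chi$ takes a negative value for every $k\in\mathbb N$, then some $u\ne o$ satisfies $\varphi(u)\le0$ and $\chi(u)=0$.*

**Proof.** Put $\varphi_k=\varphi+k\chi$, and let $\xi_k$ minimize the strongly convex function $\varphi_k+\frac12|\cdot|^2$. By homogeneity, $\varphi_k(\xi_k)=-|\xi_k|^2<0$. Compare the minimum with the values on the geodesic from $\xi_k$ to $w$. Convexity and the CAT(0) inequality give
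$$0\le\varphi_k(w)-\varphi_k(\xi_k)+\tfrac12\big(|w|^2-|\xi_k|^2-d(\xi_k,w)^2\big)=\varphi_k(w)+\langle\xi_k,w\rangle .$$
For $l\ge k$ we have $\varphi_k(\xi_l)\le\varphi_l(\xi_l)<0$, so $\langle\xi_k,\xi_l\rangle>0$. The unit vectors $e_k=\xi_k/|\xi_k|$ therefore form a set of diameter at most $\sqrt2$.

By Jung's inequality they lie in a ball of radius $R<1$. If $z$ is its center, then $\langle z,e_k\rangle\ge\theta:=(1-R^2)/2$. Consequently $d(z/\theta,e_k)^2\le|z/\theta|^2-1$. So some closed ball $D$ contains every $e_k$ but not $o$. The sets $D\cap\{\varphi_k\le0\}$ are nonempty, bounded, closed, convex and decreasing. Any common point serves as $u$. ∎

For necessity we must carry a function from an iterated tangent cone back to $M$. We do this with formulas in distances, which can be evaluated in any Hadamard space.

A **scheme** over a Hadamard space $Z$ is specified by a finite set $A\subset Z$, an integer $N\ge0$, and a Lipschitz function $\Psi$ of finitely many nonnegative variables, nondecreasing in each. For any Hadamard space $W$, point $x\in W$, map $b:A\to W$ and number $\lambda>0$, its value is
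$$F(x,b,\lambda)=\inf_{z\in W^N}\lambda\,\Psi(D/\lambda).\tag{4}$$
Here $D$ lists the mutual distances among $x$, the points $b(a)$, and $z_1,\dots,z_N$. Maps $b$ with a larger domain are restricted to $A$. The following properties are immediate from (4).

- $F$ is finite, since $F\ge\lambda\Psi(0)$.
- $F$ is Lipschitz in $b$ for the distance $d(b,b')=\max_{a\in A}d(b(a),b'(a))$, with a constant independent of $W,x,\lambda$.
- $F$ does not increase when a nonexpanding map $W\to W'$ is applied to $x$ and $b$.
- Multiplying both the metric and $\lambda$ by $t>0$ multiplies $F$ by $t$.

A pair $(b,\lambda)$ is a **$\delta$-copy** of a finite set $B\subset Z$ if $|d(b(a),b(a'))-\lambda d(a,a')|\le\delta\lambda$ for all $a,a'\in B$. A **$\delta$-path** over $B$ is a family $(x_t,b_t,\lambda_t)$, $0\le t\le1$, in which $x_t$ and all $b_t(a)$ are geodesics, $\lambda_t>0$ is affine, and every $(b_t,\lambda_t)$ is a $\delta$-copy of $B$.

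A scheme is **regular** if it is $1$-Lipschitz in $x$ and, for some finite $B\supset A$ and some $\delta>0$, is convex along all $\delta$-paths over $B$ in every $W$. In particular, $F(x):=F(x,\mathrm{id},1)$ is then convex on $Z$.

Let $K\subset Z$ be nonempty and convex, and let $\chi\ge0$ be convex and Lipschitz on $Z$. An **obstruction** for $(Z,K,\chi)$ consists of regular schemes $F_j$, numbers $\mu_j>0$ and points $w_j\in Z$, $j\ge1$, such that

(i) $F_{j+1}(x,b,\lambda)\le F_j(x,b,\lambda)-\mu_j\lambda$ for all $W,x,b,\lambda$;

(ii) $F_j(x)\ge-d_K(x)$ for all $x\in Z$;

(iii) $F_j(w_j)+j\chi(w_j)<0$.

**Lemma 4.** *Let $p\in K$ and $\chi(p)=0$. If $(Z_p,K_p,\chi_p)$ has an obstruction, then $(Z,K,\chi)$ has an obstruction whose points converge to $p$.*

**Proof.** We use the $j$-th given scheme at a small scale $T_j$ near $p$. The scales are joined by a maximum of shifted functions, a device familiar from Richberg's patching argument [13].

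*Step 1: choice of scales.* Let $(F_j,\mu_j,w_j)$ be the given obstruction. By continuity we may take the $w_j$ attained. Choose increasing nonempty finite sets $A_j\subset Z_p$ and numbers $\delta_j>0$, $\Lambda_j\ge1$, so that $F_j$ depends only on $b|_{A_j}$, is $\Lambda_j$-Lipschitz in $b$, and is convex along $\delta_j$-paths over $A_j$. Choose decreasing $\varepsilon_j>0$ with
$$16\Lambda_j\varepsilon_j\le\min(\mu_j,\delta_j),\qquad F_j(w_j)+j\chi_p(w_j)+\Lambda_j\varepsilon_j<0 .$$
For $a\in A_j$ take a geodesic $\gamma^j_a$ from $p$ whose velocity is within $\varepsilon_j$ of $a$. Let $\ell^j_a$ be its speed, put $\ell_j=\max_a\ell^j_a$, and write $\gamma^j(s)$ for the map $a\mapsto\gamma_a^j(s)$.

Conditions (i) and (ii) give $F_j\ge\mu_j-d_{K_p}$ on $Z_p$. Applying $\log_p$ and then dilating the cone by $1/s$, we obtain
$$F_j(x,\gamma^j(s),s)\ge(\mu_j-\Lambda_j\varepsilon_j)s-d_K(x)\qquad(x\in Z).\tag{5}$$
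In $Z_p$ the infimum (4) may be taken over attained vectors. Replacing each of them by the point at time $s$ on its geodesic gives, for attained $w$,
$$\limsup_{s\downarrow0}s^{-1}F_j(\gamma_w(s),\gamma^j(s),s)\le F_j(w)+\Lambda_j\varepsilon_j.\tag{6}$$

Now choose positive numbers $T_1,s_1,T_2,s_2,\dots$ in this order, with $T_j>s_j>2T_{j+1}$, and put $\eta_j=\mu_jT_{j+1}/4$. Take the $T_j$ so small that $\gamma^j$ is defined on $[0,T_j]$ and, for $a,a'\in A_j$,
$$\begin{aligned}|d(\gamma^j_a(s),\gamma^j_{a'}(s))-s\,d(a,a')|&\le3\varepsilon_js&&(s\le T_j),\\ d(\gamma^{j+1}_a(s),\gamma^j_a(s))&\le3\varepsilon_js&&(s\le T_{j+1}).\end{aligned}\tag{7}$$
Take $s_j$ so small that $x_j=\gamma_{w_j}(s_j)$ satisfies $d(x_j,p)<1/j$ and
$$F_i(x_j,\gamma^i(s_j),s_j)-\eta_i+j\chi(x_j)<0\qquad(i\le j).\tag{8}$$
This is possible by (6). For $i<j$ the number $\eta_i>0$ is already fixed, and for $i=j$ the inequality holds for small $s_j$ even without the term $-\eta_j$.

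*Step 2: the new schemes.* Let $b:Z\to W$, $0<s\le\lambda T_j$ and $z:A_j\to W$. Define
$$e(z)=\max_{a\in A_j}\max\Big\{0,\ d(z(a),b(p))-s\ell^j_a,\ d\big(z(a),b(\gamma^j_a(T_j))\big)-(\lambda T_j-s)\ell^j_a\Big\}$$
and $P_j(z)=(1+\ell_j/\varepsilon_j)\,e(z)$. The penalty $P_j$ is jointly convex in $(z,b,\lambda,s)$. Put
$$h_j(x,b,\lambda,s)=\inf_z\{F_j(x,z,s)+(\Lambda_j+1)P_j(z)\},$$
$$H=\max\{h_j-\eta_j\lambda:\ j\text{ such that }s<\lambda T_j\},$$
$$E_k(x,b,\lambda)=\kappa_k\lambda+\inf\{H:\lambda T_{k+1}\le s<\lambda T_1\}.$$
The numbers $\kappa_k>0$ decrease strictly. Each is so small that the inequalities (8) for $j=k$ survive the addition of $\kappa_k$ to their left sides.

Only indices $j\le k$ occur in $E_k$. If different indices use separate auxiliary points, the infima over these points can be moved outside the maximum. The remaining maximum, and the infimum over $s/\lambda$, preserve monotonicity and a common Lipschitz bound in the distances. Thus $E_k$ is a scheme over $Z$, and it is $1$-Lipschitz in $x$.

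The range of $s$ grows with $k$, so the $E_k$ satisfy (i) with the constants $\kappa_k-\kappa_{k+1}$. For $b=\mathrm{id}$ and $\lambda=1$ we have $P_j(\gamma^j(s))=0$. Taking $s=s_k$ and using (8) gives (iii) at the point $x_k$. It remains to prove (ii) and convexity along paths.

*Step 3: estimates on accurate copies.* Fix $k$. Let $c^j_a(s)$ be the point at fraction $s/(\lambda T_j)$ of the geodesic from $b(p)$ to $b(\gamma_a^j(T_j))$. We claim that there are a finite $B\subset Z$ and a $\delta>0$ with the following property. For every $\delta$-copy $(b,\lambda)$ of $B$, every $j\le k$ and every $s\in[\lambda T_{k+1},\lambda T_j]$,
$$(\Lambda_j+1)P_j(c^j(s))\le\varepsilon_js,\qquad d(z,c^j(s))\le2\varepsilon_js+P_j(z)\quad\text{for all }z.\tag{9}$$
Moreover, (7) holds with $c$ in place of $\gamma$ and $4$ in place of $3$, its second line for $j<k$ and $s\le\lambda T_{j+1}$. Call these inequalities (7′).

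To prove the claim, rescale so that $\lambda=1$. Let $B$ consist of $p$ and the points $\gamma^j_a(s)$, $j\le k$, where $s\le T_j$ runs through a finite grid containing $T_1,\dots,T_{k+1}$. Then $e(c^j(s))\le\delta$. For arbitrary $z$, with $e=e(z)$, the CAT(0) inequality gives
$$d(z(a),c^j_a(s))^2\le e^2+4s\ell_je+T_j\ell_j\delta .$$
Since $2\sqrt{s\ell_je}\le\varepsilon_js+\ell_je/\varepsilon_j$ and $s\ge T_{k+1}$, both parts of (9) follow for small $\delta$.

For a grid value $s$, the map $z=b\circ\gamma^j(s)$ has $e(z)\le\delta$. By the same inequality it is within $O(\sqrt\delta)$ of $c^j(s)$, uniformly in $W$ and $b$. The curves $c^j_a$ and $\gamma^j_a$ have uniformly bounded speeds. A fine grid and a small $\delta$ therefore give (7′), and the claim is proved.

Write $\widehat F_j=F_j(x,c^j(s),s)$. By (9),
$$F_j(x,z,s)+(\Lambda_j+1)P_j(z)\ge\widehat F_j-2\Lambda_j\varepsilon_js+P_j(z).$$
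Using also the choice $z=c^j(s)$, we get
$$\widehat F_j-2\Lambda_j\varepsilon_js\le h_j\le\widehat F_j+\varepsilon_js.\tag{10}$$
Moreover, any $z$ that comes within $\varepsilon_js$ of the infimum defining $h_j$ satisfies
$$P_j(z)\le4\Lambda_j\varepsilon_js.\tag{11}$$

For $b=\mathrm{id}$ and $\lambda=1$ we have $c^j=\gamma^j$. If $T_{j+1}\le s<T_j$ and $j\le k$, then (5) and (10) yield
$$H\ge h_j-\eta_j\ge(\mu_j-3\Lambda_j\varepsilon_j)s-\eta_j-d_K(x)\ge-d_K(x).$$
This proves (ii) for $E_k$.

*Step 4: convexity.* Take a $\delta$-path over $B$ and an affine function $s_t$ with $T_{k+1}\le s_t/\lambda_t\le T_j$. Choose nearly optimal $z_0,z_1$ for $h_j$ at the two ends, and join them by geodesics $z_t$. Since $P_j$ is convex in $t$, inequality (11) holds along the whole path. By (9), $z_t$ stays within $6\Lambda_j\varepsilon_js_t$ of $c^j(s_t)$. By (7′), $(z_t,s_t)$ is then a $16\Lambda_j\varepsilon_j$-copy of $A_j$, and hence a $\delta_j$-copy.

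Consequently $F_j(x_t,z_t,s_t)+(\Lambda_j+1)P_j(z_t)$ is convex in $t$. Letting the errors at the ends tend to zero, and arguing likewise on subpaths, shows that $h_j$ is convex along the path.

Next, let $j<k$ and $T_{k+1}\le s/\lambda\le T_{j+1}$. Combining (i), (7′) and (10) gives
$$h_{j+1}\le h_j-(\mu_j-7\Lambda_j\varepsilon_j)s\le h_j-\mu_js/2 .$$
If also $s/\lambda>T_{j+1}/2$, the right side is at most $h_j-\eta_j\lambda$, so the term with index $j+1$ does not affect $H$. Thus, within the range $s/\lambda\in[T_{k+1},T_1)$,
$$H=\max_{i\le j}(h_i-\eta_i\lambda)\qquad\text{whenever }\ T_{j+1}/2<s/\lambda<T_j,\quad j\le k.$$
These open intervals cover the range. Hence $H$ is locally convex, and so convex, along any $\delta$-path with affine $s_t$ in this range.

Finally, the affine interpolation of two admissible end values of $s$ stays in the range. Taking the infimum over the end values proves that $E_k$ is convex along $\delta$-paths. So $E_k$ is regular. ∎

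**Theorem 1.** *Let the Hadamard space $M$ in Problem I have dimension at most $m<\infty$, and let $x^0\in\Omega$. Property (!) holds at $x^0$ if and only if*
$$\Omega^r=\Omega_{x^0x^1\dots x^r}\tag{12}$$
*for every chain starting at $x^0$ with $0\le r\le m-1$. In an arbitrary Hadamard space, (!) at $x^0$ implies (12) for all chains starting at $x^0$, of any length.*

**Sufficiency.** Suppose that $x^0$ is optimal for $f$ but admits no multipliers. We construct a chain with the following properties for $r=0,\dots,m$:

(a) $f_{[r]}\ge0$ on $\Omega_{[r]}$, and $f_{[r]}+k\psi_{[r]}$ takes a negative value for every $k\in\mathbb N$;

(b) $M_{[r]}=\mathbb R^r\times C_r$, where $C_r$ is a Hadamard cone of dimension at most $m-r$, and $f_{[r]},\psi_{[r]}$ do not depend on the first factor.

For $r=0$ these follow from Lemmas 1 and 2. Suppose that they hold for some $r<m$. Lemma 3, applied in $C_r$, gives a point $x^{r+1}=(0,u)$ with $u\ne o$, at which $\psi_{[r]}=0$ and $f_{[r]}\le0$. By (3) and (12), $x^{r+1}\in\Omega_{[r]}$. Hence $f_{[r]}(x^{r+1})=0$.

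Thus $x^{r+1}$ minimizes $f_{[r]}$ on $\Omega_{[r]}$, but minimizes none of the functions $f_{[r]}+k\psi_{[r]}$ on $M_{[r]}$. Lemma 1 gives (a) for $r+1$.

We have $M_{[r+1]}=\mathbb R^r\times(C_r)_u=\mathbb R^{r+1}\times C_{r+1}$, with the required bound on dimension. Both $f_{[r]}$ and $\psi_{[r]}$ vanish on $\mathbb R^r\times\{tu:t\ge0\}$. Their derivatives at $x^{r+1}$ therefore vanish on $\mathbb R^{r+1}\times\{o\}$. Being Lipschitz, these derivatives are bounded on each flat $\mathbb R^{r+1}\times\{w\}$. Being convex, they are constant there. This gives (b).

For $r=m$ the cone $C_m$ is a point. Then $f_{[m]}=\psi_{[m]}=0$, contrary to (a).

**Necessity.** Suppose that (12) fails for some chain. By (3) there is a vector $v$ with $\psi_{[r]}(v)=0$ whose distance $\rho$ from $\Omega_{[r]}$ is positive. The schemes
$$F_j(x,b,\lambda)=d(x,b(v))-\frac{j}{j+1}\,\rho\lambda,$$
with $w_j=v$, form an obstruction for $(M_{[r]},\Omega_{[r]},\psi_{[r]})$. Apply Lemma 4 successively at $x^r,\dots,x^0$. We obtain an obstruction $(E_k)$ for $(M,\Omega,\psi)$ with points $x_k\to x^0$.

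The decreasing limit $f(x)=\lim_kE_k(x)$ satisfies $f\ge-d_\Omega$ and is convex and $1$-Lipschitz. Also $f(x_k)+k\psi(x_k)<0$ for every $k$. It follows that $f\ge0$ on $\Omega$ and $f(x^0)=0$, so $x^0$ is optimal. Yet $f+c\psi$ takes a negative value for every $c$. By Lemma 2 there are no multipliers. ∎

Finite dimension cannot be dropped from the sufficiency statement. In $M=X^0=\ell^2$, with coordinates $t_k$, take the single constraint $g=(\sum t_k^2/k^2)^{1/2}\le0$. Then $\Omega=\{0\}$, and (12) holds for all chains. For $f=\sum t_k/k$, the Lagrange function at $-(1,2,\dots,N,0,\dots)$ equals $-N+y\sqrt N$. So no multiplier exists.

When each inequality can separately be satisfied strictly, the criterion involves only the sets.

**Theorem 2.** *Suppose that in Problem I $\dim M\le m<\infty$ and $\inf_Gg^j<0$ for $j=1,\dots,n$. Then (!) holds at $x^0\in\Omega$ if and only if*
$$\bigcap_{j=0}^nX^j_{x^0x^1\dots x^r}=\Omega_{x^0x^1\dots x^r}$$
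*for every chain starting at $x^0$ with $0\le r\le m-1$.*

**Proof.** Apply the last assertion of Lemma 1 along the chain. It gives $X^j_{[r]}=\{g^j_{[r]}\le0\}$ for $j\in J^r$. If $j\ge1$ is not in $J^r$, then the chain passes through an interior point of $X^j$ or of one of its iterated cones, so $X^j_{[r]}=M_{[r]}$. The intersection therefore equals $\Omega^r$, and Theorem 1 applies. ∎

For $M=\mathbb R^m$, convex functions on open sets are automatically locally Lipschitz. Theorems 2 and 1 above thus contain Theorems 1 and 2 of [1], respectively. The polyhedral consequence drawn in [1] has the following counterpart, in which the complex need not be locally finite.

**Theorem 3.** *Let $G=M$ in Problem I be a CAT(0) piecewise Euclidean complex with finitely many isometry types of cells, and let $X^0$ be a convex subcomplex. Suppose that $g^1,\dots,g^{n_1}$ are affine on each cell, and that some $x^*\in\Omega$ satisfies $g^j(x^*)<0$ for all $j>n_1$. Then (!) holds at every point of $\Omega$.*

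**Proof.** Let $x^0$ be optimal for $f$. Form the set $S$ of Lemma 2 from the constraints with $j>n_1$, using $\Omega'=\bigcap_{j=0}^{n_1}X^j$ in place of $X^0$. It misses the open negative orthant. The existence of $x^*$ forces a separating functional to have a positive coefficient at $t$. Thus, for suitable $y_j\ge0$, the function $f+\sum_{j>n_1}y_jg^j$ attains its minimum over $\Omega'$ at $x^0$, with value $f(x^0)$. It therefore suffices to treat $n_1=n$. Since $X^0$ is itself a finite-dimensional Hadamard complex of the same kind, we may also assume $X^0=M$.

By the description of links in [10, Chapter I.7], $M_{[r]}$ is the union of the cones $Q_{[r]}$ over the cells $Q$ with $x^0\in Q$ and $x^k\in Q_{[k-1]}$ for $1\le k\le r$. In such a cell, $\Omega\cap Q$ is a polytope cut out by finitely many affine inequalities. Its tangent cones are obtained by retaining the active inequalities. Induction on $r$ gives
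$$\Omega^r\cap Q_{[r]}=(\Omega\cap Q)_{[r]}\subset\Omega_{[r]}.$$
Taking the union over $Q$ proves (12). ∎

Unlike its Euclidean prototype, Theorem 3 does not come from an error bound. Join countably many unit segments at a point $p$, and put $g(x)=d(x,p)/k$ on the $k$-th segment. Then $\Omega=\{p\}$ and (!) holds, although no inequality $d_\Omega\le cg$ is valid near $p$.

## REFERENCES

1. A. A. Kaplan, G. Sh. Rubinshtein, On the Kuhn–Tucker theorem, *Dokl. Akad. Nauk SSSR* (1969).
2. H. W. Kuhn, A. W. Tucker, Nonlinear programming, *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
3. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.
4. C. Li, K. F. Ng, T. K. Pong, Constraint qualifications for convex inequality systems with applications in constrained optimization, *SIAM J. Optim.* 19 (2008).
5. H. H. Bauschke, J. M. Borwein, P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.* 7 (2000), 395–412.
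6. V. Roshchina, L. Tunçel, Facially dual complete (nice) cones and lexicographic tangents, arXiv:1704.06368.
7. R. Bergmann, R. Herzog, Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds, arXiv:1804.06214.
8. A. S. Lewis, G. López-Acedo, A. Nicolae, Basic convex analysis in metric spaces with bounded curvature, arXiv:2302.03588.
9. P.-E. Caprace, A. Lytchak, At infinity of finite-dimensional CAT(0) spaces, *Math. Ann.* 346 (2010); arXiv:0810.2895.
10. M. R. Bridson, A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
11. M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.
12. B. Kleiner, The local structure of length spaces with curvature bounded above, *Math. Z.* 231 (1999).
13. R. Richberg, Stetige streng pseudokonvexe Funktionen, *Math. Ann.* 175 (1968).
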